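# The price of a tunable oscillation: analysing orthogonal RNNs using gain and width

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal recurrent neural networks (RNNs) can be trained to output a sine wave whose frequency is chosen by a constant input, although they cannot undergo the bifurcation by which other RNNs learn this task. We ask how such tuning is possible and what it costs. With a monotone 1-Lipschitz activation, only the eigenfrequencies of the recurrent matrix persist. Over $N$ steps, tuning can be imitated at a price in *gain*, the norm of the readout times the largest step of the hidden state. We determine the least gain up to constant factors. It is exponential in $N$ for stable RNNs, $N^{1/4}$ for orthogonal RNNs of unlimited width, and $\min\{N,1/(L-1)\}^{1/4}$ when the recurrent matrix may have norm $L\in(1,2]$. For an orthogonal RNN with $n\gtrsim\log^2N$ units, its square is of order $\sqrt N+N/n$. The obstruction disappears when the activation is the absolute value.

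## 1 Introduction

A common defence against exploding gradients is to constrain the recurrent matrix. Stable RNNs keep its norm below one (Miller and Hardt, 2019). Unitary and orthogonal RNNs make it an isometry (Arjovsky et al., 2016; Lezcano-Casado and Martínez-Rubio, 2019). Other models allow a small margin above one (Vorontsov et al., 2017).

Ribeiro et al. (2020) compared such constraints on the sine-wave task of Sussillo and Barak (2013), in which a constant input specifies the output frequency. An LSTM learned the task by passing through a Neimark–Sacker bifurcation, and a stable LSTM failed. An orthogonal RNN succeeded even though, as they point out, its constraint forbids that bifurcation.

This leaves a question: *how can a constant input change the frequency of an orthogonal RNN?* We show that, for the usual 1-Lipschitz activations, it cannot do so permanently. It can do so temporarily by switching units off, which shifts a frequency by $\beta$ while losing only order $\beta^2$ of the amplitude per step. Our main results show that this mechanism is optimal up to constants and give the resulting trade-off between sequence length, width, gain and recurrent norm.

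## 2 Recurrent neural networks

We consider networks with $n$ hidden units,
$$
x_{t+1}=\sigma\big(Wx_t+b(\omega)\big),\qquad \hat y_t=c^Tx_t+d(\omega). \tag{1}
$$
The input $\omega$ ranges over a closed interval $\Omega\subset(0,\pi)$ of positive length. The drive $b$, the offset $d$ and the initial state $x_1$ may be any measurable functions of $\omega$, so every input layer is allowed. The matrix $W$ and the readout $c$ do not depend on $\omega$. Norms are Euclidean or spectral.

Except in Theorem 4, the activation is **monotone**: it acts coordinatewise, by nondecreasing 1-Lipschitz functions. Examples are tanh, ReLU, and modReLU with nonpositive bias.

The cost at frequency $\omega$ is
$$
V(\omega)=\frac1N\sum_{t=1}^N(\hat y_t-\sin\omega t)^2,
$$
and $\bar V$ is its average over $\Omega$. The zero output has cost $1/2+\mathcal O(1/N)$. We fix $\varepsilon\in(0,1/2)$ and say that a network **solves the task** if $\bar V\le\varepsilon$. Throughout, $N$ is sufficiently large, and constants may depend on $\Omega$ and $\varepsilon$.

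## 3 Frequencies that persist

We first describe the steady state under a fixed input.

**Theorem 1 (fixed frequencies).** *Let $\|W\|\le1$ and fix the input.*

1. *Every bounded trajectory satisfies $x_t=x^*+W^tw+o(1)$, where $x^*$ is a fixed point and $w$ lies in an invariant subspace on which $W$ is orthogonal.*
2. *Every nonempty compact set that attracts a neighbourhood of itself contains a fixed point.*

*Proof.* See Section A.2.

Thus there is no attracting limit cycle. Oscillations can persist, but only at the arguments of eigenvalues of $W$. These give at most $n/2$ frequencies in $(0,\pi)$, the same ones for every input.

## 4 Gain of a sine-wave generator

Over a finite horizon even a stable network can solve the task, provided that its hidden state is exponentially large. We therefore need a measure of size.

**Definition 1 (gain).** The gain of the network (1) is
$$
G=\|c\|\,\sup_{\omega\in\Omega}\ \max_{1\le t<N}\|x_{t+1}-x_t\|.
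$$

The gain is unchanged when the state is scaled up and the readout is scaled down. If $\|W\|\le1$, the steps never grow. If also $\sigma(0)=0$ and the network starts from zero, then $G\le\|c\|\sup_\omega\|b(\omega)\|$. A lower bound on $G$ is then a lower bound on the size of the input and output weights.

### 4.1 Example: tuning by switching units off

We treat a pair of real units as one complex unit. Let $a\in\mathbb R^k$ be the positive unit vector with
$$
a_i^2=2^{-i}\quad(i<k),\qquad a_k^2=2^{1-k}. \tag{2}
$$
As $P$ ranges over the coordinate projections, $p=\|Pa\|^2$ ranges over all multiples of $2^{1-k}$ in $[0,1]$.

Take the unitary matrix $A=I+(e^{i\beta}-1)aa^T$. A large positive drive makes a ReLU unit linear, and a large negative drive switches it off. The input can therefore replace $A$ by $PA$, and
$$
PA\,(Pa)=(1-p+pe^{i\beta})\,Pa .
$$
This eigenvalue lies on the chord from $1$ to $e^{i\beta}$, within $\beta^2/8$ of $e^{ip\beta}$. If $\beta$ is a small multiple of $N^{-1/2}$, the oscillation survives for $N$ steps. Order $\sqrt N$ rotated copies of this block cover $\Omega$, and a readout that sums them has norm of order $N^{1/4}$.

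### 4.2 Theoretical results

No width, input layer or monotone activation improves on this order.

**Theorem 2 (least gain).** *Let $G^*$ be the infimum of the gain over all networks with $\|W\|\le L$ that solve the task. Then*
$$
G^*=\begin{cases}
\Theta\big(L^{-(1-2\varepsilon)N}\big)&\text{if }0<L<1,\\[2pt]
\Theta\big(N^{1/4}\big)&\text{if }L=1,\\[2pt]
\Theta\big(\min\{N,\,1/(L-1)\}^{1/4}\big)&\text{if }1<L\le2 .
\end{cases}
$$
*The constants depend on $L$ only in the first case. The upper bounds are attained by ReLU networks with $V(\omega)\le\varepsilon$ for every $\omega\in\Omega$, and with $W$ orthogonal when $L=1$.*

*Proof.* See Sections A.3 and A.4.

A network with far fewer than $\sqrt N$ units cannot use the example directly, since its oscillations would decay too fast. It can still solve the task by synthesising the signal elsewhere and feeding it to a tuned resonator.

**Theorem 3 (gain and width).** *There is a constant $C$ such that, for every $n\ge C\log^2N$, the infimum $G_n^*$ of the gain over orthogonal networks with $n$ units that solve the task satisfies*
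$$
(G_n^*)^2=\Theta\Big(\sqrt N+\frac Nn\Big).
$$
*The lower bound holds for all $n$ and all $\|W\|\le1$. The upper bound is attained with ReLU.*

*Proof.* See Sections A.3 and A.5.

After a short start-up, the input layer is not needed.

**Proposition 1 (scalar input).** *The upper bound in Theorem 3 is attained with $b(\omega)=b_0+\omega b_1$, with constant $d$, and with $x_1$ the state reached from zero in $(\log N)^{\mathcal O(1)}$ steps, provided that a set of arbitrarily small measure is removed from $\Omega$.*

*Proof.* See Section A.6.

**Remark (other activations).** With negative bias, modReLU coincides with a shifted ReLU near one of its corners. All our ReLU networks transfer to it by scaling the state down. The networks of Theorem 2 also transfer to tanh, with arbitrarily small error, by running the linear units near zero and saturating the others.

**Remark (linear networks).** For orthogonal $W$ and the identity activation, the residuals in Section A.3 vanish. The same proof, with $\delta=1/N$, gives $G\gtrsim\sqrt N$. A monotone nonlinearity thus halves the exponent.

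### 4.3 A non-monotone activation

Orthogonality alone is not responsible for these lower bounds.

**Theorem 4 (absolute value).** *Let $\sigma(z)=|z|$, $W=2aa^T-I$ and $c=a$, with $a\in\mathbb R^n$ as in (2). This orthogonal network generates $2^{n-1}-1$ different frequencies exactly and for all time. With $n=\log_2N+\mathcal O(1)$, it solves the task with gain at most $2$.*

*Proof.* See Section A.7.

## 5 Discussion

Ribeiro et al. (2020) bound the curvature of the training cost by a constant, a polynomial or an exponential in $N$, according to whether the Lipschitz constant of the transition is below, at or above one. Theorem 2 gives a corresponding trichotomy for representation, with the order reversed. In particular, keeping the gain at most $G$ on arbitrarily long sequences requires $\|W\|-1\gtrsim G^{-4}$, and for large $G$ a margin of this order suffices.

Their experiment, with $N=400$ and $n=200$, is compatible with our bounds. However, if the trained activation was monotone in our sense, the closed curves in their diagram were not attractors. A modReLU unit with positive bias has a jump and is not covered by our theorems. We do not know whether their trained network had such units.

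Our results concern what a single recurrent layer with a linear readout can represent. They do not say which solution training finds. We also leave open the least gain for widths below $\log^2N$.

## 6 Related work

Sussillo and Barak (2013) and Maheswaranathan et al. (2019) found that unconstrained networks solve the task around an input-dependent fixed point, with a slightly unstable pair of eigenvalues whose angle follows the input. The condition $\|W\|\le1$ excludes this solution.

The closest work on expressivity is that of Emami et al. (2019). They embed contractive ReLU networks in orthogonal ones of twice the width, using units that are switched off. We use their device in Lemma 2. Anil et al. (2019) show that a norm-constrained feedforward network with monotone activations is linear if its gradient has norm one everywhere, and they propose non-monotone replacements. Magnasco (2024) uses constant inputs to open and close signal paths in a unitary RNN. We know of no earlier bound on the gain needed to tune a frequency.

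The linear structure of limit sets of nonexpansive systems is classical (Dafermos and Slemrod, 1973; see also Duvall and Sontag, 2024). Theorem 1 adapts that theory and adds that the limiting linear map is $W$ itself, whatever the input. Lemma 1 rests on the firm nonexpansiveness of monotone activations (Combettes and Pesquet, 2020).

The constructions borrow several ideas. A first-order effect with a second-order loss is the Zeno effect (Misra and Sudarshan, 1977). Repeated folding is used by Telgarsky (2016). Phase accumulators and switched trimming banks are standard in radio engineering. The product of two reflections in Theorem 4 is the iteration of Grover (1996).

# Supplementary material

## A Proofs

The letter $C$ denotes a positive constant that may change from line to line.

### A.1 Preliminary results

Fix the input and write $F(x)=\sigma(Wx+b)$. If $\|W\|\le L$, the polar decomposition gives $W=LUQ$, with $U$ orthogonal and $0\preceq Q\preceq I$.

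**Lemma 1.** *Let $v=x-x'$ and $v^+=(F(x)-F(x'))/L$. Then*
$$
\|Uv-v^+\|^2\le2\big(\|v\|^2-\|v^+\|^2\big).
$$
*If $L=1$ and $\|v^+\|=\|v\|$, then $v^+=Wv$.*

*Proof.* By monotonicity, $v^+=DUQv$ for a diagonal matrix $0\preceq D\preceq I$. Every symmetric $0\preceq M\preceq I$ satisfies $(I-M)^2\preceq I-M^2$. Applying this to $Q$ and to $D$ gives
$$
\|Uv-UQv\|^2+\|UQv-v^+\|^2\le\|v\|^2-\|v^+\|^2 .
$$
Both claims follow. ∎

In the constructions, each unit is *linear*, *off* or *ReLU*, meaning that its activation is $z$, $0$ or $\max(z,0)$. The types may depend on $\omega$. Units that are off start at zero.

**Lemma 2.** *Consider such a network on a finite time interval, with states and drives bounded uniformly in $\omega$. Some ReLU network with the same recurrent matrix $A$ and the same readout has the same outputs and steps. If $\|A\|\le1$, the matrix can be made orthogonal by doubling the width, without changing the outputs or the gain.*

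*Proof.* Let $z_t$ be the state and $\tilde b$ the drive. Let $\mathbf 1_{\rm lin}$ and $\mathbf 1_{\rm off}$ be the indicator vectors of the two types. For a large $M$, put
$$
x_t=z_t+M\mathbf 1_{\rm lin},\qquad b=\tilde b+M(I-A)\mathbf 1_{\rm lin}-M\mathbf 1_{\rm off}.
$$
Then $Ax_t+b=Az_t+\tilde b+M\mathbf 1_{\rm lin}-M\mathbf 1_{\rm off}$, and ReLU maps this to $x_{t+1}$. The offset $d$ absorbs the shift of the output. For the last claim, use the orthogonal dilation (Halmos, 1950)
$$
\begin{pmatrix}A&(I-AA^T)^{1/2}\\ (I-A^TA)^{1/2}&-A^T\end{pmatrix}
$$
and switch the new units off. ∎

### A.2 Proof of Theorem 1

The map $F$ is nonexpansive. For a bounded trajectory, the function $y\mapsto\limsup_t\|x_t-y\|^2$ is strictly convex and coercive, and it does not increase when $y$ is replaced by $F(y)$. Its unique minimiser $x^*$ is therefore a fixed point.

Let $E=\bigcap_t\ker\big(I-(W^t)^TW^t\big)$. This subspace consists of the vectors $w$ with $\|W^tw\|=\|w\|$ for all $t\ge0$. It is invariant, and the restriction $W_E$ is orthogonal.

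Let $x_{t_i}\to\xi$ along a subsequence. Since $\|x_t-x^*\|$ is nonincreasing, $\|F^t(\xi)-x^*\|$ is constant in $t$. Lemma 1 gives $F^t(\xi)=x^*+W^t(\xi-x^*)$, and so $\xi-x^*\in E$. Along a further subsequence, $w_i=W_E^{-t_i}(\xi-x^*)$ converges to some $w\in E$. For $t\ge t_i$, nonexpansiveness gives
$$
\|x_t-x^*-W^tw\|\le\|x_{t_i}-\xi\|+\|w_i-w\|.
$$
This proves part 1.

A compact attracting set $\mathcal A$ provides a bounded trajectory, and hence a fixed point $x^*$. If $x^*\notin\mathcal A$, every neighbourhood of $\mathcal A$ contains a point $y$ with $\|y-x^*\|<\operatorname{dist}(x^*,\mathcal A)$. The trajectory of $y$ cannot approach $\mathcal A$. This proves part 2. ∎

### A.3 Proof of Theorems 2 and 3: lower bounds

Write $c=\|c\|\bar c$ with $\|\bar c\|=1$, and put $v_t=\|c\|(x_{t+1}-x_t)$. Then $\|v_t\|\le G$ and $\hat y_{t+1}-\hat y_t=\bar c^Tv_t$.

**A test sequence.** Fix $1\le T<N$. Set $\Psi_{T-1}=\Psi_N=0$ and
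$$
\Psi_t=-\frac{\cos\big(\omega(t+\frac12)\big)}{2\sin(\omega/2)}\qquad(T\le t<N).
$$
The sequence $\psi_t=\Psi_t-\Psi_{t-1}$ is bounded and equals $\sin\omega t$ for $T<t<N$. Sum the inequality
$$
(\hat y_t-\sin\omega t)^2\ge2\psi_t(\sin\omega t-\hat y_t)-\psi_t^2
$$
over $T\le t\le N$. Summation by parts gives
$$
NV(\omega)\ge\frac{N-T}2-C-C\,\Big|\sum_{t=T}^{N-1}e^{-i\omega t}\,\bar c^Tv_t\Big|. \tag{S1}
$$

**The case $L<1$.** Here $\|v_t\|\le L^{t-1}G$. Let $T\ge1$ be the least integer with $L^{T-1}G\le1$. If $T<N$, the sum in (S1) has modulus at most $1/(1-L)$, so $\bar V\le\varepsilon$ forces $T\ge(1-2\varepsilon)N-C$. This also holds if $T\ge N$. By minimality, $G>L^{-(T-2)}$, as required.

**The case $1\le L\le2$.** Put
$$
\delta=\sqrt{1/N+L-1},\qquad r_t=Uv_t-v_{t+1}.
$$
Summing Lemma 1 along the trajectory gives
$$
\sum_{t=1}^{N-2}\|Uv_t-v_{t+1}/L\|^2\le2G^2+2N(1-L^{-2})G^2\le4N\delta^2G^2 .
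$$
Also $\|v_{t+1}-v_{t+1}/L\|\le(L-1)G\le\delta G$. By Cauchy–Schwarz, $\sum_t\|r_t\|\le3N\delta G$.

The vector $\hat v=\frac1N\sum_{t=1}^{N-1}e^{-i\omega t}v_t$ satisfies
$$
N(U-e^{i\omega})\hat v=\sum_{t=1}^{N-2}e^{-i\omega t}r_t+e^{-i\omega(N-1)}Uv_{N-1}-v_1 .
$$
Hence $\|\hat v\|\le G$ and $\|(U-e^{i\omega})\hat v\|\le5\delta G$.

Take an orthonormal eigenbasis of $U$ in $\mathbb C^n$, with eigenvalues $\lambda_j$. Let $\mu_j$ be the squared moduli of the coordinates of $\bar c$, so that $\sum_j\mu_j=1$. Neither $\lambda_j$ nor $\mu_j$ depends on $\omega$. Cauchy–Schwarz with weights $\delta^2+|\lambda_j-e^{i\omega}|^2$ gives
$$
|\bar c^T\hat v|^2\le26\sum_jK_j(\omega),\qquad K_j(\omega)=\frac{G^2\delta^2\mu_j}{\delta^2+|\lambda_j-e^{i\omega}|^2}.
$$
By (S1) with $T=1$, and because $V\ge0$,
$$
V(\omega)\ge\frac12-\frac CN-C\Big(\sum_j\min\{1,K_j(\omega)\}\Big)^{1/2}.
$$

Chord length on the circle is comparable to arc length. The integral of $\min\{1,K_j\}$ is therefore at most $CG^2\delta\mu_j$. Dropping $\delta^2$ from the denominator shows that it is also at most $CG\delta\sqrt{\mu_j}$. Since $\sum_j\sqrt{\mu_j}\le\sqrt n$, Jensen's inequality yields
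$$
\bar V\ge\frac12-\frac CN-C\min\big\{G^2\delta,\ G\delta\sqrt n\big\}^{1/2}. \tag{S2}
$$
Thus $\bar V\le\varepsilon$ implies both $G^2\ge1/(C\delta)$ and $G^2\ge1/(Cn\delta^2)$. These are the remaining lower bounds. The argument also applies to any subset of $\Omega$ of at least half its measure, so it covers the setting of Proposition 1. ∎

### A.4 Proof of Theorem 2: upper bounds

By Lemma 2, we may use units that are linear or off.

**The case $L<1$.** Take $T=\lceil(1-2\varepsilon)N+C\rceil$ and the delay line $z^{(i)}_{t+1}=Lz^{(i+1)}_t$ for $1\le i\le T$, with $z^{(T+1)}=0$. Start it at $z_1^{(i)}=L^{1-i}\sin(i\omega)$ and read its first unit. The output is exact up to time $T$ and zero afterwards. For large $C$ we get $V(\omega)\le\varepsilon$, and the gain is $\mathcal O(L^{-T})$.

**The case $1\le L\le2$.** We modify the example so that its eigenvalue can reach the unit circle. Let $0<\beta\le1/4$ and $k=\lceil2\log_2N\rceil$. With $a$ as in (2), put $u=(a,a)$ and $u'=(0,a)$. The recurrent matrix is the direct sum of the blocks
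$$
A_j=e^{ij\beta}\big(I+2i\beta\,uu^T-4\beta^2\,uu'^T\big),\qquad -1\le j\le\pi/\beta .
$$
Its norm is at most $\sqrt{1+16\beta^2}+4\sqrt2\,\beta^2\le1+16\beta^2$. The output is $\operatorname{Im}\sum_ju^Tz^{(j)}$, so $\|c\|=\mathcal O(\beta^{-1/2})$.

Write $\omega=j\beta+\phi$ with $\beta\le\phi<2\beta$. Switch off all units except a subset of block $j$, with projection $P$. If the two halves of $Pu$ have squared norms $p$ and $p'$, then
$$
PA_j(Pu)=\lambda Pu,\qquad\lambda=e^{ij\beta}\big(1-4\beta^2p'+2i\beta(p+p')\big).
$$
We have $\lambda=e^{i\omega}$ when $p'=(1-\cos\phi)/(4\beta^2)$ and $p+p'=\sin\phi/(2\beta)$. These values satisfy
$$
0\le p'\le\frac{\phi}{4\beta}\le p+p'\le1 .
$$
Round $p$ and $p'$ up to multiples of $2^{1-k}$ and choose $P$ accordingly. Then $p+p'\ge1/4$ and $|\lambda-e^{i\omega}|=\mathcal O(N^{-2})$. For $t\le N$, the trajectory $z_t=\lambda^tPu/(p+p')$ has norm $\mathcal O(1)$ and output $\operatorname{Im}\lambda^t=\sin\omega t+\mathcal O(1/N)$. The gain is $\mathcal O(\beta^{-1/2})$.

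For $L>1$, the choice $16\beta^2=L-1$ gives gain $\mathcal O((L-1)^{-1/4})$.

Alternatively, choose $16\beta^2=\sqrt\varepsilon/(2N)$ and divide the matrix, and hence $\lambda$, by $1+16\beta^2$. The norm is now at most one, the output error is at most $\sqrt\varepsilon/2+\mathcal O(1/N)$, and the gain is $\mathcal O(N^{1/4})$. Lemma 2 makes this network orthogonal. It is admissible for every $L\ge1$. ∎

### A.5 Proof of Theorem 3: upper bound

Fix $\eta=\varepsilon/100$. We build a source of sine waves with gain $\mathcal O(\sqrt N)$, and then a resonator that lowers the gain.

**Lemma 3 (source).** *There is a network of $\mathcal O(\log^2N)$ linear and ReLU units with the following properties.*

1. *Its recurrent matrix has norm at most one, and its drive is affine in $\omega$.*
2. *It starts at a time $-t_0$, with $t_0=\mathcal O(\log^2N)$, in a state independent of $\omega$.*
3. *Its steps have norm $\mathcal O(\sqrt N)$.*
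4. *It has a complex unit $w$, read by none of its units, such that for some $\kappa=\Theta(1)$,*
$$
|w_t|\le2\kappa\quad(-t_0\le t\le N),\qquad |w_t/\kappa-e^{i\omega(t+1)}|\le\eta\quad(0\le t\le N).
$$

*Proof.* Let $k=\lceil2\log_2N\rceil$. A *chain* is a feedforward network of linear and ReLU units in which every layer matrix has norm at most one.

*Folding.* Projection onto a half-plane of $\mathbb C$ with the origin on its boundary is a chain: rotate, apply ReLU to one coordinate, and rotate back. Let $\theta=\pi/(2k)$. Starting from the real line, project successively onto the half-planes with arguments in $[-j\theta,\pi-j\theta]$, for $j=1,\dots,k$. Each projection fixes the positive ray, and turns the other ray by $\theta$ while scaling it by $\cos\theta$. That ray ends on the positive imaginary axis.

The half-planes with arguments in $[j\theta,\pi+j\theta]$ then fix this ray and bring the positive ray onto it in the same way. Hence $s\mapsto\lambda|s|$, with $\lambda=\cos^k\theta$, is a chain with $\mathcal O(k)$ units.

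The map $s\mapsto2^j\pi-|s-2^j\pi|$ sends $[0,2^{j+1}\pi]$ to $[0,2^j\pi]$ and preserves $\cos s$. Compose these maps for $j=k-1,\dots,0$. Then $\lambda^k$ times the composition is a chain with $\mathcal O(k^2)$ units, and $\lambda^k\to e^{-\pi^2/8}$.

On $[0,\pi]$, approximate the cosine within $\eta/4$ by a piecewise linear function. A fixed positive multiple of this function is a chain of constant size. Run two copies of the whole construction, on $s/\sqrt2$ and on $(s+3\pi/2)/\sqrt2$. We obtain a chain $\Phi$ with $\mathcal O(k^2)$ units and a number $\kappa=\Theta(1)$ such that
$$
|\Phi(s)/\kappa-e^{is}|\le\eta/2\qquad\text{for }0\le s\le\pi(N+1).
$$
Let $t_0-1$ be its number of layers.

*The phase.* Let $q=k/(2eN)$ and $h_r=\Pr[\operatorname{Bin}(r,q)<k]$ for $r\ge0$. For $r\le N$, we have $0\le1-h_r\le\binom rkq^k\le2^{-k}$. The sum of the $h_r$ is the mean waiting time for $k$ successes, so
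$$
\|h\|_{\ell^2}^2\le\sum_rh_r=k/q=2eN .
$$
The sequence $h_r$ is $(1-q)^r$ times a polynomial of degree less than $k$. Its iterates under the left shift $Z$ therefore span a subspace of $\ell^2$ of dimension at most $k$. Use orthonormal coordinates on this subspace as linear units, with
$$
\zeta_{t+1}=Z\zeta_t+\omega h,\qquad\zeta_{-t_0}=0 .
$$
The zeroth entry of $\zeta_t$ is $s_t=\omega\sum_{r<t+t_0}h_r$.

Feed $s_t$ into $\Phi$, one layer per time step, with the layers initialised at their values for input zero. Since $\|Z\zeta_t\|^2+s_t^2=\|\zeta_t\|^2$, and this identity holds on the whole subspace, the recurrent matrix has norm at most one. The last layer holds $\Phi(0)$ for $t<0$. For $0\le t\le N$ it holds
$$
w_t=\Phi\Big(\omega\sum_{r\le t}h_r\Big),
$$
whose argument lies in $[0,\pi(N+1)]$ and equals $\omega(t+1)+\mathcal O(1/N)$. This proves property 4.

Finally, the steps of $\zeta$ have norm at most $\pi\|h\|$, and each layer moves by at most $\pi$ per step. This proves property 3. ∎

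The example in Section 4.1 uses logarithmically many units per frequency band. The next lemma removes this factor by sharing the fine-tuning units between bands.

**Lemma 4 (resonator).** *For every $m\ge2$ there is a unitary matrix $U$ of size $\mathcal O(m)$, with distinguished coordinate vectors $e_0,\dots,e_{m-1}$ called leaves, that has the following property. For every $\omega\in[0,\pi)$ there are a coordinate projection $P$ that keeps exactly one leaf $e_j$, and a vector $u=Pu$ with $e_j^Tu=1$, such that*
$$
\|u-e_j\|\le\eta,\qquad\|Uu-e^{i\omega}u\|\le\frac Cm,\qquad\|PUu-e^{i\omega}u\|\le\frac C{m^2}.
$$

*Proof.* Put
$$
\beta=\pi/m,\qquad\rho=2/3,\qquad s_l=\lceil2/\eta^2\rceil\,l^2,\qquad g_l=\beta\sqrt{s_l\rho^l}.
$$
Let $J$ be the least integer with $\rho^J\le1/m$. We take $U=e^{iH}$, where $H$ is the following real symmetric matrix.

Leaf $e_j$ has diagonal entry $j\beta$. For each level $l=1,\dots,J$, divide the leaves into consecutive groups of $s_l$, the last possibly shorter. Each group gets one extra coordinate, its *trimmer*, coupled to each of its leaves with weight $g_l$. If the group starts at leaf $j_0$, its trimmer has diagonal entry $(j_0-s_l)\beta$. All other entries vanish. The size of $H$ is $m+\sum_l\lceil m/s_l\rceil=\mathcal O(m)$.

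*Choosing the trimmers.* We may round $\omega$ down to a multiple of $\pi/m^2$. Let $j=\lfloor\omega/\beta\rfloor$. At level $l$, let $f_l$ be the trimmer of leaf $j$, let $\nu_l$ be its diagonal entry, and let $B_l$ be the sum of the leaves in its group. Then $s_l\beta\le\omega-\nu_l\le2s_l\beta$, so
$$
\tau_l:=\frac{g_l^2}{\omega-\nu_l}\in\big[\tfrac12\rho^l\beta,\ \rho^l\beta\big].
$$
Start with the remainder $\omega-j\beta\in[0,\beta]$. For $l=1,\dots,J$, subtract $\tau_l$ whenever the result is nonnegative. Since $\rho^{l-1}-\frac12\rho^l=\rho^l$, induction shows that the remainder after step $l$ lies in $[0,\rho^l\beta]$. The set $\mathcal S$ of chosen levels thus satisfies
$$
\Big|\,j\beta-\omega+\sum_{l\in\mathcal S}\tau_l\Big|\le\pi/m^2. \tag{S3}
$$

*The vector.* Let $P$ keep $e_j$ and the $f_l$ with $l\in\mathcal S$, and put
$$
u=e_j+\sum_{l\in\mathcal S}\frac{g_l}{\omega-\nu_l}f_l .
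$$
Then $\|u-e_j\|^2\le\sum_l\rho^l/s_l\le\eta^2$. Direct computation gives
$$
r:=(H-\omega)u=(j\beta-\omega)e_j+\sum_{l\in\mathcal S}\tau_lB_l+\sum_{l\notin\mathcal S}g_lf_l .
$$
By (S3), $\|Pr\|\le\pi/m^2$.

The term of level $l$ in $r$ has norm at most $g_l$. It is supported on coordinates whose diagonal entries lie within $2s_l\beta$ of $\omega$. Each level of couplings is a disjoint union of stars, so the off-diagonal part of $H$ has norm at most $\sum_lg_l\sqrt{s_l}\le C\beta$. Consequently,
$$
\|r\|\le\beta+\sum_lg_l\le C\beta,\qquad
\|(H-\omega)r\|\le\beta^2+\sum_l2s_l\beta g_l+C\beta\|r\|\le C\beta^2 .
$$
For real $x$, we have $|e^{ix}-1|\le|x|$ and $|e^{ix}-1-ix|\le x^2/2$. The spectral theorem now gives
$$
\|Uu-e^{i\omega}u\|\le\|r\|,\qquad\|PUu-e^{i\omega}u\|\le\|Pr\|+\tfrac12\|(H-\omega)r\|.\qquad∎
$$

**Connecting the two parts.** Let $m$ be the largest power of two not exceeding $\min\{\sqrt N,n/C_0\}$, where $C_0$ is a large constant. Since $n\gtrsim\log^2N$, $m$ tends to infinity with $N$.

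Let $B=\sum_je_j$, so that $\|B\|^2=m$. Given $\omega$, take $P$, $j$ and $u$ from Lemma 4 and put
$$
A=P(I-m^{-2}BB^T)U .
$$
Then $\|A\|\le1$ and $PB=e_j$. Also $|B^TUu|\le1+C/\sqrt m$. Hence $\|Au-e^{i\omega}u\|\le C_1/m^2$ for a constant $C_1\ge1$. Set $\gamma=C_1/(\eta m^2)$, which is less than one for large $N$.

Attach to the source the complex units
$$
z_{t+1}=P\Big[(1-\gamma)(I-m^{-2}BB^T)Uz_t+m^{-1}Bw_t\Big],\qquad z_{-t_0}=0,
$$
where $P$ is implemented by switching units off. The matrix $X$ acting on $(z_t,w_t)$ inside the bracket does not depend on $\omega$, and
$$
XX^*=(1-\gamma)^2(I-m^{-2}BB^T)^2+m^{-2}BB^T\preceq I .
$$
The source does not read $w$, so the full recurrent matrix has norm at most one.

In the variable $\xi_t=(m\gamma/\kappa)z_t$, the recursion is
$$
\xi_{t+1}=(1-\gamma)A\xi_t+\gamma e_jw_t/\kappa .
$$
Therefore $\|\xi_t\|\le2$. The error $\Delta_t=\|\xi_t-e^{i\omega t}u\|$ satisfies $\Delta_0\le4$ and, for $0\le t<N$,
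$$
\Delta_{t+1}\le(1-\gamma)\Delta_t+\|Au-e^{i\omega}u\|+\gamma\big\|e_jw_t/\kappa-e^{i\omega(t+1)}u\big\|
\le(1-\gamma)\Delta_t+3\gamma\eta .
$$
Thus $\Delta_t\le4(1-\gamma)^t+3\eta$.

Take $\hat y_t=\operatorname{Im}B^T\xi_t$. Only leaf $j$ is on, so $|\hat y_t-\sin\omega t|\le\Delta_t$. Since $\gamma N\ge1/\eta$,
$$
V(\omega)\le\frac{32}{\gamma N}+18\eta^2\le50\eta<\varepsilon .
$$

The readout has norm $m^{3/2}\gamma/\kappa=\mathcal O(m^{-1/2})$. The steps of the source are $\mathcal O(\sqrt N)$, and those of $z$ are $\mathcal O(m)=\mathcal O(\sqrt N)$. Hence
$$
G^2=\mathcal O(N/m)=\mathcal O\big(\sqrt N+N/n\big).
$$
Lemma 2 gives an orthogonal ReLU network with $\mathcal O(m+\log^2N)$ units. This is at most $n$ when $C_0$ and the constant in the theorem are large. Pad with units that are off. ∎

### A.6 Proof of Proposition 1

Apply the first part of Lemma 2 to the network of Section A.5 on the time interval $[-t_0,N]$, and call the result the main network. Let $\chi(\omega)$ be the indicator vector of the resonator units that are on. The starting state $x'\ge0$ and the drive $b'$ are affine in $(\omega,\chi)$. The offset $d$ is constant, because exactly one leaf is on.

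**Computing $\chi$.** The vector $\chi$ depends only on the first $2\log_2m$ binary digits of $\omega/\pi$. Extract these by repeated doubling and thresholding, with each threshold replaced by a steep difference of two ReLUs. This takes $\mathcal O(\log m)$ units and is exact outside a set of arbitrarily small measure.

The rule that selects $\mathcal S$ involves only rational multiples of $\beta$ and runs in time polynomial in $\log m$. It therefore has a Boolean circuit of size $(\log m)^{\mathcal O(1)}$, and one ReLU implements a NOR gate. Each entry of $\chi$ tests whether the integer $j$ lies in an interval and, for a trimmer, whether its level lies in $\mathcal S$. This takes $\mathcal O(1)$ further units per entry. So an acyclic ReLU network of size $\mathcal O(m)$ and depth $(\log m)^{\mathcal O(1)}$ computes $\chi$.

**Starting the main network.** Place this acyclic network in the recurrent layer and start all units at zero. It settles after a number of steps equal to its depth. Add a delay line producing a signal $\theta_t$ that switches from $0$ to $1$ afterwards, and label the time of the switch $-t_0-1$.

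Add units holding $\theta_t(1,\omega,\chi)$ and $\theta_{t-1}(1,\omega,\chi)$. Each product has the form $\operatorname{ReLU}(y-M(1-\theta))$, with $M$ large and $\theta$ taken from the preceding tap of the delay line. Give the main network the drive
$$
(\theta_t-\theta_{t-1})\,x'+\theta_{t-1}\,b',
$$
which is linear in these units. The main network stays at zero until it jumps to $x'$ at time $-t_0$, and then follows its intended trajectory. From that time the added units are constant, so they do not contribute to the gain.

**Restoring orthogonality.** List the $K$ added units in topological order, and multiply the state of the $i$-th by $R^{K+1-i}$. By positive homogeneity, this preserves the computation and divides every recurrent weight leaving an added unit by at least $R$. For any $\tau>0$, a large $R$ makes the matrix of these weights have norm at most $\tau$.

Multiply the main recurrent matrix by $1-\tau$, so that the total norm is at most one. As $\tau\to0$, the main trajectory converges to the intended one, uniformly in $t\le N$ and in the retained frequencies. Fix a small $\tau$ and apply the dilation of Lemma 2. ∎

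### A.7 Proof of Theorem 4

Let $P$ be a coordinate projection with $p=\|Pa\|^2\in(0,1)$, and let $D=I-2P$. Use the drive $b=(D-W)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. If $x_t=\mathbf 1+z_t$ with $\|z_t\|\le1$, then
$$
x_{t+1}=|Wz_t+D\mathbf 1|=\mathbf 1+DWz_t .
$$
In the plane spanned by $Pa$ and $(I-P)a$, the matrix $W$ is the reflection in the line through $a$, and $D$ is the reflection in the line through $(I-P)a$. These lines meet at the angle $\arcsin\sqrt p$. Hence $DW$ rotates the plane by $\omega_p=2\arcsin\sqrt p$.

Let $z_0$ be a unit vector in this plane orthogonal to $a$, and let $d=-a^T\mathbf 1$. With the appropriate sign of $z_0$, we get $\hat y_t=\sin\omega_pt$ for all $t$, with gain at most $2$.

By (2), $p$ takes $2^{n-1}-1$ equally spaced values in $(0,1)$. Every $\omega\in\Omega$ is thus within $C2^{-n}$ of some $\omega_p$, and then $V(\omega)\le(CN2^{-n})^2$. This is at most $\varepsilon$ for $n=\log_2N+\mathcal O(1)$. ∎
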